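# From uncertainty to Nash equilibrium: convergence in law of deterministic learning in zero-sum games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Standard online learning with a fixed step-size moves away from the mixed equilibria of zero-sum games. Cheung, Piliouras & Tao (2022) proposed following a probability distribution over initial conditions, and showed that its differential entropy grows while enough mass remains in the interior. We determine where the distribution ends up, for gradient descent on an open set of zero-sum games. For *every* absolutely continuous initial distribution, however concentrated, the law of play in round $T$ converges to the Nash equilibrium: play becomes pure, and each action profile occurs with its equilibrium probability. The dynamics use no noise, averaging, optimism or decreasing step-size, and no trajectory converges unless it starts at the equilibrium. Even an observer who has recorded the players' favored actions in the first $T/8$ rounds cannot improve on the Nash forecast. The cause is chaos at almost every initial condition, which produces $\Theta(\sqrt T)$ bits of information in $T$ rounds. Differential entropy does not detect it.

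## 1 INTRODUCTION

A mixed Nash equilibrium is a forecast: it assigns a probability to each outcome of a game. In zero-sum games, online learning justifies this forecast for time averages. For a single round the known results point the other way. Follow-the-Regularized-Leader (FTRL) with a fixed step-size spirals away from an interior equilibrium (Bailey & Piliouras, 2018) and expands volume as it does so (Cheung & Piliouras, 2019).

Cheung, Piliouras & Tao (2022) took the viewpoint of a modeler who knows the game and the algorithms, but has only a distribution over the players' initial beliefs. They proved that differential entropy (DE) grows linearly while enough probability stays in the interior. Since DE is also $O(\log T)$, most of the probability must leave, which they call the grand escape. This leaves the modeler's original questions open. How likely is each outcome in a distant round? Does uncertainty keep growing after the escape?

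**Our Contributions.** We answer both questions for gradient descent (GD), which is FTRL with the Euclidean regularizer. We treat $2\times2$ zero-sum games with a fully mixed equilibrium in which one action has small probability. We call these games *lopsided*. The step-size can be arbitrarily small, although the required lopsidedness depends on it. For every absolutely continuous initial distribution, we show the following.

* **The law of play converges to the Nash equilibrium** (Theorem 4.1). The probability that the players' strategies in round $T$ are the pure actions $(i,j)$ tends to $x_i^*y_j^*$. This remains true conditionally on the favored actions of the first $T/8$ rounds. The result extends to open sets of zero-sum games of every size (Corollary A.1).
* **Uncertainty grows forever, at rate $\Theta(\sqrt T)$** (Theorem 4.5). Almost surely, this is the order both of the information in the record of play and of the logarithm of the sensitivity to the initial condition.

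Thus the instability that prevents each trajectory from converging makes the distribution converge. The players almost never randomize, and yet to an outsider their play has exactly the equilibrium distribution.

Volume expansion alone cannot give these results. In Matching Pennies there are arbitrarily small step-sizes for which play stays predictable forever and its law does not converge. In both situations DE is eventually constant (Section 4.3).

The proof starts from an exact recurrence for the times at which the players switch actions. A player gains a little energy at each switch, and the amount depends on the *fractional part* of the switching time. In a lopsided game, a small change of energy causes a large change in later switching times, which makes the recurrence uniformly expanding. The main difficulty is that the orbit escapes to infinity, so there is no invariant probability measure to work with. Moreover, the expansion acts on the scale of one round, whereas we need equidistribution over a cycle of $\Theta(\sqrt T)$ rounds.

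We do not obtain a rate of convergence. The method does not cover equilibria with larger supports, or Multiplicative Weights Update (MWU), whose smooth choice map creates points where the expansion vanishes.

**Further Related Work.** The closest work is Bailey & Piliouras (2019). They showed that GD in $2\times2$ zero-sum games gains $\Theta(1)$ energy per revolution and makes $\Theta(\sqrt T)$ revolutions, so its time average converges. Our recurrence is an exact form of their picture. Feng, Piliouras & Wang (2024) study covariances under random initialization, and note that DE is constant for alternating updates. Bailey, Nagarajan & Piliouras (2021) show that MWU with sampled actions concentrates near pure profiles. In their model fresh randomness enters in every round.

Chaos in zero-sum learning was observed numerically by Sato, Akiyama & Farmer (2002). Van Strien & Sparrow (2011) constructed chaotic sets of orbits for continuous-time fictitious play. Li–Yorke chaos and invariant measures have been studied for large step-sizes in congestion games (Palaiopanos, Panageas & Piliouras, 2017; Bielawski et al., 2026). We know of no earlier proof of convergence in law for deterministic FTRL that diverges from equilibrium. The interpretation of the result recalls purification (Harsanyi, 1973), but our payoffs are not perturbed.

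Our tools come from hyperbolic dynamics. The recurrence is a piecewise linear relative of the standard map (Chirikov, 1979), as are the maps of Wojtkowski (1981) and de Simoi & Dolgopyat (2012). Lemma 3.3 is a growth lemma in the style of Chernov & Dolgopyat (2009). Lemma 3.4 follows the comparison of nearby curves in Demers & Liverani (2008). We prove the versions that we need.

## 2 MODEL

**Gradient Descent.** In the zero-sum game $(\mathbf A,-\mathbf A)$, GD with step-size $\epsilon$ updates the cumulative payoff vectors by
$$\mathbf p^{t+1}=\mathbf p^t+\epsilon\mathbf A\mathbf y^t,\qquad \mathbf q^{t+1}=\mathbf q^t-\epsilon\mathbf A^{\mathsf T}\mathbf x^t .$$
The mixed strategies $\mathbf x^t,\mathbf y^t$ are the Euclidean projections of $\mathbf p^t,\mathbf q^t$ onto the probability simplices.

**Two-by-Two Games.** Let $\mathbf A$ be $2\times2$, with a unique and fully mixed equilibrium $(\mathbf x^*,\mathbf y^*)$. Order the rows so that $D=A_{11}-A_{12}-A_{21}+A_{22}>0$. Put
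$$\alpha=y_1^*,\qquad\beta=x_1^*,\qquad\eta=\frac{\epsilon D}2,\qquad w=\frac1{2\eta},\qquad U=\frac{p_1-p_2}{\epsilon D},\qquad V=\frac{q_1-q_2}{\epsilon D}.$$
Let $\varphi$ be the distribution function of the uniform law on $[-w,w]$. Then $x_1=\varphi(U)$ and $y_1=\varphi(V)$, and GD is the iteration of
$$f(U,V)=\big(U+\varphi(V)-\alpha,\ V-\varphi(U)+\beta\big).\tag{1}$$
This map is piecewise affine, with Jacobian determinant $1+\varphi'(U)\varphi'(V)\ge1$. It therefore preserves absolute continuity of distributions.

**Lopsided Games.** Fix any $\beta_*\in(0,1)$, and any $\eta_*\in(0,1)$ with $\eta_*^2$ irrational. The system $(\mathbf A,\epsilon)$ is *$\kappa$-lopsided* if
$$0<\alpha<\kappa,\qquad|\beta-\beta_*|<\kappa,\qquad|\eta-\eta_*|<\kappa .$$
This is an open condition. All parameter values occur: take the game with expected payoff $(x_1-\beta)(y_1-\alpha)$ and $\epsilon=2\eta$. By relabeling, the rare action can be any action of either player.

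The positive constants $c,C$ depend only on $(\beta_*,\eta_*)$ and may change from line to line. In particular, **they do not depend on $\alpha$**. We take $\kappa$ small in terms of them. The notations $O,o,\Theta$ may depend on everything held fixed, including $\alpha$.

**Random Initial Conditions.** The pair $(\mathbf p^0,\mathbf q^0)$ has an arbitrary absolutely continuous distribution. There is no other randomness. The *record* $\omega^T$ lists each player's most likely action in every round $t\le T$. We write $\nu^*$ for the distribution on pairs of mixed strategies that gives the pure profile $(\mathbf e_i,\mathbf e_j)$ probability $x_i^*y_j^*$.

## 3 SWITCHING TIMES

In this section we reduce GD to a recurrence, and study how the recurrence stretches line segments. Define sequences of period four by
$$(\xi_0,\xi_1,\xi_2,\xi_3)=(-U,V,U,-V),\qquad(s_0,s_1,s_2,s_3)=(\alpha,\beta,1-\alpha,1-\beta).$$
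Then $\xi_{n+1}=-\xi_{n-1}$ and $s_{n-1}+s_{n+1}=1$, and (1) becomes
$$\xi_{n+1}^{t+1}=\xi_{n+1}^t+\varphi(\xi_n^t)-s_{n-1}.\tag{2}$$
Both players use pure strategies in each of the four corners $R_n=\{\xi_{n-1}\ge w,\ \xi_n\ge w\}$. With $\Pi=s_0s_1s_2s_3$, the profile played in $R_n$ has $\nu^*$-probability $\Pi/(s_ns_{n+1})$.

Let $X$ be uniform on $[-w,w]$, and define
$$G_n(\tau)=\mathbb E\lceil\tau+X/s_n\rceil,\qquad g_n(\tau)=G_n(\tau)-\tau .$$
For integers $t'\le\tau-w/s_n$ and $t''\ge\tau+w/s_n$, counting the integers above $\tau+X/s_n$ gives
$$\sum_{t=t'}^{t''-1}\varphi\big(s_n(t-\tau)\big)=t''-G_n(\tau).\tag{3}$$
So $G_n$ is continuous, and is affine between the *breakpoints* $\pm w/s_n+\mathbb Z$. Its slope is $s_n\eta j$, where $j$ is the number of integers in an interval of length $1/(s_n\eta)$. The function $g_n$ has period one, with $0\le g_n\le1$ and $|g_n'|\le s_n\eta$.

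If $s_n\eta<1$, then $j\ge1$ and $3/8\le g_n\le5/8$. The latter holds because the integral of $\lceil u\rceil-u-\frac12$ over any interval is at most $1/8$ in absolute value.

**The Recurrence.** Consider
$$s_{n+1}\tau_{n+1}+s_{n-1}\tau_{n-1}=G_n(\tau_n).\tag{4}$$
In terms of the *energy* $E_n=s_ns_{n+1}(\tau_{n+1}-\tau_n)$, this is a pair of shears:
$$E_n=E_{n-1}+s_ng_n(\tau_n),\qquad\tau_{n+1}=\tau_n+\frac{E_n}{s_ns_{n+1}}.\tag{5}$$

**Lemma 3.1** *Every non-equilibrium orbit of (1) reaches $R_0$ at an arbitrarily large distance from the origin. At a sufficiently distant such "entry round" $t$, define $\tau_0,\tau_1$ by $\xi_j^t=s_j(t-\tau_j)$, and continue by (4). Then the orbit visits $R_1,R_2,\dots$ in turn. Its $n$-th visit consists of the rounds*
$$\tau_n+w/s_n\le t\le\tau_{n+1}-w/s_{n+1}.$$
*From visit $n-1$ through visit $n$, we have $\xi_n^t=s_n(t-\tau_n)$ and $\xi_{n-1}^t\ge w$.*

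**Proof:** Let $H$ be a function with gradient $(\varphi(U)-\beta,\varphi(V)-\alpha)$. It is convex and coercive, and the equilibrium is its only minimizer. Each step of (1) is orthogonal to $\nabla H$. Hence $H$ never decreases, and it stays constant only if $\nabla H$ does.

Suppose $H$ were bounded along the orbit. The orbit of a limit point would then be bounded and have constant $H$. Its step would be constant, hence zero. The limit point would minimize $H$, which is impossible. So the orbit tends to infinity.

While $\xi_{n-1}\ge w$, equation (2) shows that $\xi_n$ increases by exactly $s_n$ per round. It crosses $[-w,w]$ in $O(1)$ rounds, during which $\xi_{n-1}$ changes by $O(1)$. Thus a distant point soon enters a corner. From a distant point of $R_{n-1}$, the orbit passes to $R_n$ with $\xi_{n-1}\ge w$ throughout.

Suppose $\xi_j^{t'}=s_j(t'-\tau_j)$ for $j=n-1,n$, at a round $t'$ in $R_{n-1}$. Sum (2) up to a round $t''$ of the next visit to $R_n$. By (3) and (4),
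$$\xi_{n+1}^{t''}=-s_{n-1}(t'-\tau_{n-1})+t''-G_n(\tau_n)-s_{n-1}(t''-t')=s_{n+1}(t''-\tau_{n+1}).$$
The lemma follows by induction. $\square$

From now until Section 4.3, the system is $\kappa$-lopsided with $\kappa$ small. Over one period, $\sum s_n=2$ and $\sum1/(s_ns_{n+1})=1/\Pi$. So (5) gives
$$\tfrac34\le E_{n+4}-E_n\le\tfrac54,\qquad\tau_{n+4}-\tau_n=E_n/\Pi+O(1).\tag{6}$$
Hence $\tau_n=\Theta(n^2)$. Summing the increments of $E_n^2$ gives
$$\tfrac32\Pi-o(1)\le E_n^2/\tau_n\le\tfrac52\Pi+o(1),\tag{7}$$
uniformly for $(\tau_0,\tau_1)$ in a bounded set.

**Expansion.** Let $\Phi_n(\tau_{n-1},\tau_n)=(\tau_n,\tau_{n+1})$. Along a line of slope $a=d\tau_{n-1}/d\tau_n$, we have
$$r_n:=\frac{d\tau_{n+1}}{d\tau_n}=\frac{G_n'-s_{n-1}a}{s_{n+1}},$$
and the image has slope $1/r_n$. Let $\mathcal A_1=[0,1]$. For $n=1,2,3$, let $\mathcal A_{n+1}$ be the set of all values $1/r_n$ obtained from $a\in\mathcal A_n$ and the slopes of $G_n$.

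**Lemma 3.2** *For slopes $a\in\mathcal A_n$, the numbers $|r_1|,|r_2|,\alpha|r_3|,|r_4|$ lie in $[c,C]$. Moreover, $|\beta r_4-1|\le C\alpha$, so $1/r_4\in\mathcal A_1$.*

**Proof:** For $n=1,2,3$, write $G_n'=s_n\eta j_n$, with integers $1\le j_n\le C$. As $\kappa\to0$, uniformly in the initial slope in $[0,1]$,
$$r_1\to\beta_*\eta_*j_1,\qquad r_2\to\frac{\eta_*^2j_1j_2-1}{(1-\beta_*)\eta_*j_1},\qquad\alpha r_3\to(1-\beta_*)\eta_*\frac{\eta_*^2j_1j_2j_3-j_1-j_3}{\eta_*^2j_1j_2-1}.$$
These finitely many limits are nonzero, because $\eta_*^2$ is irrational. Finally, $\beta r_4=G_4'-(1-\beta)/r_3$ and $|G_4'-1|\le\alpha$. $\square$

Extend $\mathcal A_n$ with period four. An *$n$-segment* $W$ is the graph $\tau_{n-1}=h(\tau_n)$ of an affine function with slope in $\mathcal A_n$, over a *base* interval of length $|W|\le1$. Integrals over $W$ are taken with respect to $\tau_n$. The energy of a point of $W$ is $E_{n-1}$. A $1$-segment of slope one has constant energy, and we call it *horizontal*.

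To form the *children* of $W$, cut it at the breakpoints of $G_n$ into at most three pieces, apply $\Phi_n$, and cut the images at integer values of $\tau_{n+1}$. The children are $(n+1)$-segments. Repeating this gives the *descendants* of $W$.

**Lemma 3.3** *After $j$ steps, length measure on $W$ is carried to a sum of constant densities $\rho_i$ on its descendants $W_i$, with*
$$\sum_i\rho_i|W_i|=|W|,\qquad\max_i\rho_i\le C9^{-j},\qquad\sum_i\rho_i\le C\big(|W|+2^{-j}\big).$$

**Proof:** Each step divides the density by $|r_n|$. Four steps divide it by at least $c/\alpha\ge9^4$. This proves the first two claims.

Let $Z_j$ denote the last sum. A piece of length $\ell$ has at most $|r_n|\ell+2$ children, so $Z_{j+1}\le|W|+6Z_j/\min|r_n|$. Hence $Z_{j+4}\le C|W|+C\alpha Z_j$. We may assume $C\alpha\le1/16$. $\square$

For two $n$-segments with the same base, define their *distance* as $\sup|h-\tilde h|+|h'-\tilde h'|$. Put $\vartheta_n=\alpha$ if $n\equiv1\pmod4$, and $\vartheta_n=1$ otherwise.

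**Lemma 3.4** *Let $W,\tilde W$ be $n$-segments with the same base, at distance $d$. For every bounded measurable $F$,*
$$\int_WF\circ\Phi_n-\int_{\tilde W}F\circ\Phi_n=\sum_ia_i\Big(\int_{W_i}F-\int_{\tilde W_i}F\Big)+\sum_ja_j'\int_{W_j'}F .$$
*There are $O(1)$ terms, and they involve $(n+1)$-segments contained in $\Phi_nW$ or $\Phi_n\tilde W$. Each pair $W_i,\tilde W_i$ has a common base and distance at most $C\vartheta_nd$. Also $\sum|a_i|\le C$ and $\sum|a_j'||W_j'|\le C\vartheta_nd$.*

**Proof:** Consider one of the at most three intervals $J$ of the base on which $G_n$ is affine. On the two segments, $\tau_{n+1}$ is given by affine functions $L,\tilde L$ with slopes $r,\tilde r$. Both $\sup_J|L-\tilde L|$ and $|r-\tilde r|$ are at most $d'=ds_{n-1}/s_{n+1}$. Let $r_0=\min(|r|,|\tilde r|)$. Checking the four values of $n$ in Lemma 3.2 gives $r_0\ge c$ and $d'/r_0\le C\vartheta_nd$.

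The images are the graphs of $L^{-1}$ and $\tilde L^{-1}$, with densities $1/|r|$ and $1/|\tilde r|$. Over $J'=L(J)\cap\tilde L(J)$, these functions differ by at most $d'/r_0$, and their slopes by at most $d'/r_0^2$. Split $J'$ into at most $|r|+1$ intervals of length at most one. These give the pairs, with $a_i=1/|r|$.

Two contributions remain. The parts outside $J'$ have total length at most $4d'$ and density at most $1/r_0$. The mismatch of densities over $J'$ has mass at most $|J'|d'/|r\tilde r|\le d'/r_0$. These give the second sum. $\square$

## 4 APPLICATIONS

### 4.1 CONVERGENCE IN LAW TO NASH EQUILIBRIUM

**Theorem 4.1** *Let $\beta_*,\eta_*\in(0,1)$ with $\eta_*^2$ irrational. There is $\kappa>0$ such that, for every $\kappa$-lopsided system and every absolutely continuous initial distribution,*
$$\lim_{T\to\infty}\ \mathbb E\,\Big\|\mathrm{Law}\big((\mathbf x^T,\mathbf y^T)\mid\omega^{T/8}\big)-\nu^*\Big\|_{\rm TV}=0 .$$
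*In particular, the law of $(\mathbf x^T,\mathbf y^T)$ converges to $\nu^*$ in total variation, and $\mathbb E[x_i^Ty_j^T]\to x_i^*y_j^*$.*

We will show that the position of round $T$ within its revolution becomes uniformly distributed. Here is the idea for the first Fourier coefficient. Go back to the stage at which a revolution took half as long as it does at time $T$. One extra revolution at that stage delays the future by half a period, and so reverses the sign of the coefficient. But expansion lets the orbit reach the same energy in either $i$ or $i+1$ revolutions. This forces cancellation.

**Test Functions.** A pair $(\tau_{n-1},\tau_n)$ determines a two-sided solution of (4). Keep the indices $j$ with $E_{4j}\ge1$, and interpolate $j\mapsto\tau_{4j}$ linearly to an increasing function $\hat\tau$. Define the *phase* $N_T$ and the *period* $P_T$ by
$$\hat\tau(N_T)=T,\qquad P_T=\hat\tau(N_T+1)-T .$$

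Fix an integer $k\ge1$ and a number $\lambda>0$, and put $\delta=\alpha/k$. The constants $c,C$, and hence $\kappa$, will not depend on $k$ or $\lambda$. Let $\Psi$ be the set of Lipschitz functions $\psi:\mathbb R\to\mathbb C$ with $|\psi|\le1$ that vanish outside $\lambda\cdot[1-\delta,1+\delta]$. For $\psi\in\Psi$, let
$$F=F_{T,\psi}=e^{2\pi\mathrm ikN_T}\,\psi(P_T/\sqrt T),$$
with $F=0$ if $T$ precedes the range of $\hat\tau$. Since $F$ depends only on the solution, $F\circ\Phi_n=F$. Shifting the indices by four does not change $F$.

A sequence of points or segments, indexed by $T$, is *central* if all its energies lie within $O(1)$ of the window
$$\mathcal W_T=\Big(1-\frac1{2k}\Big)\Pi\lambda\sqrt T\cdot[1-\delta,1+\delta].$$
Centrality is preserved by any bounded number of steps of (4). The following facts hold as $T\to\infty$.

* **(F1)** Adding an integer $q=O(\sqrt T)$ to every $\tau_n$ gives another solution. It changes $F$ into $e^{-2\pi\mathrm ikq/P_T}F+o(1)$, uniformly. Indeed, where either value is nonzero, the nearby periods are of order $\sqrt T$ and differ by $O(1)$, by (6). So $P_T$ changes by $O(1)$, and $N_T$ by $-q/P_T+O(T^{-1/2})$.
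* **(F2)** On the set where $E_{n-1}\ge1$ and $\tau_{n-1}\le T\le\tau_n+1$, the function $F$ is $1$-Lipschitz in $\tau_{n-1}$ for large $T$. Indeed, it depends continuously on $O(1)$ neighboring switching times, each $O(1)$-Lipschitz in $\tau_{n-1}$. Its derivatives with respect to them are $O(T^{-1/2})$.
* **(F3)** For large $T$, the function $F$ vanishes at central points with $\tau_n\ge T$. Indeed, there $P_T\le E_{n-1}/\Pi+O(1)<(1-\delta)\lambda\sqrt T$.

Let $m$ be the least nonnegative number such that
$$\Big|\int_WF\Big|\le m|W|+o(1)$$
for every $\psi\in\Psi$ and every central sequence of segments. Clearly $m\le1$. Let $b_n\in[0,\infty]$ be least such that
$$\Big|\int_WF-\int_{\tilde W}F\Big|\le b_nd+o(1)$$
for every $\psi\in\Psi$ and every central sequence of pairs of $n$-segments at bounded distance $d$.

For fixed $\psi$, these errors are uniform over any family with common $O(1)$ bounds, as one sees by selecting a nearly worst member for each $T$. Our goal is to prove $m=0$.

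**Lemma 4.2** $b_1\le C\alpha m$.

**Proof:** We first show that each $b_n$ is finite. Let $C_1\ge1$ dominate the constants in Lemma 3.4 and their products. Put
$$(B_1,B_2,B_3,B_4)=(1,\,8C_1^3,\,4C_1^2,\,2C_1),$$
extended periodically. For small $\alpha$, we have $B_n\ge C_1\vartheta_n(B_{n+1}+1)$.

Fix a large $T$. We claim that $|\int_WF-\int_{\tilde W}F|\le B_nd$ whenever both segments have energy at least one and $\tau_{n-1}\le T$. If their base contains a point above $T$, this is (F2). Otherwise, apply Lemma 3.4. The new pairs satisfy the same hypotheses. Their bases start at least one unit later, since $\tau_{n+1}-\tau_n\ge E_n\ge1$. The claim follows by backward induction, using $|F|\le1$.

A central pair either satisfies the hypotheses of the claim, or has $F=0$ on both segments by (F3). So $b_n\le B_n$.

Now apply Lemma 3.4 to central pairs, and bound its second sum using $m$. This gives $b_n\le C_1\vartheta_n(b_{n+1}+m)$. Four applications give $b_1\le C\alpha(b_1+m)$. Since $b_1$ is finite, the lemma follows. $\square$

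For $1$-segments we now use the coordinates $(\tau,E)=(\tau_1,E_0)$. Let $e(\tau,E)=E_4$ be the energy one revolution later. It has period one in $\tau$. For an integer $p$, put
$$\bar F(p,E)=\int_p^{p+1}F(\tau,E)\,d\tau .$$
Let $M$ be the supremum of $\limsup|\bar F(p_T,E_T)|$ over $\psi\in\Psi$ and central sequences. Clearly $M\le m$.

**Lemma 4.3** *Let $W$ be a central $1$-segment with base within $O(1)$ of an integer $p$. Let $q=\lfloor E/\Pi\rfloor$, where $E$ is the energy of any one of its points. Then*
$$\Big|\int_WF-\int_W\bar F(p+q,e)\Big|\le C\alpha m+o(1).\tag{8}$$
*Moreover, $m\le2M$.*

**Proof:** Since $|r_1|,|r_2|\le C$, we can cut $W$ into at most $C$ pieces on which $\tau_2,\tau_3,\tau_4$ are affine. By Lemma 3.2, $\tau_5$ is monotone on each piece. Its derivative is at least $c/\alpha$ in absolute value, and is constant up to a factor $1\pm C\alpha$.

Cut these pieces at the integer values of $\tau_5$. The incomplete end parts have total length at most $C\alpha$. They contribute at most $C\alpha m+o(1)$ to each integral in (8).

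Let $J$ be a complete part, on which $\tau_5$ runs over $[p',p'+1]$. Its image is a continuous graph made of at most three $1$-segments. Each carries a constant density $|J|(1\pm C\alpha)$. Fix any $z\in J$. All slopes lie in $[0,1]$, so each of these segments is within distance two of the horizontal segment with the same base and energy $e(z)$. By Lemma 4.2,
$$\Big|\frac1{|J|}\int_JF-\bar F(p',e(z))\Big|\le C\alpha m+6b_1+o(1)\le C\alpha m+o(1).$$
By (6), $p'=p+q+O(1)$. So (F1) lets us replace $p'$ by $p+q$. Integrating over $z\in J$ and summing over $J$ proves (8).

In particular, $|\int_WF|\le M|W|+C\alpha m+o(1)$ for central $1$-segments. Now take any central sequence of $n$-segments $W$. Apply this bound to the descendants after a fixed number $j$ of steps, where $n+j\equiv1\pmod 4$. Lemma 3.3 gives
$$\Big|\int_WF\Big|\le M|W|+C\alpha m\big(|W|+2^{-j}\big)+o(1).$$
As $j$ can be arbitrarily large, $m\le M+C\alpha m$. Hence $m\le2M$. $\square$

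**Lemma 4.4** $m=0$.

**Proof:** *Step 1: one revolution reverses the sign.* Let $q=\lfloor E/\Pi\rfloor$ with $E$ central. Consider any subsequence along which $q/\sqrt T$ converges, say to $\sigma$. For $u$ in the support of $\psi$, the choice of the window gives $|k\sigma/u-(k-\frac12)|\le3k\delta=3\alpha$. Hence
$$\tilde\psi(u)=\psi(u)\,\frac{1+e^{-2\pi\mathrm ik\sigma/u}}{20\alpha}$$
belongs to $\Psi$. By (F1), and the definition of $M$ applied to $\tilde\psi$,
$$|\bar F(p+q,E')+\bar F(p,E')|\le20\alpha M+o(1)$$
for central $E'$. Apply (8) to a horizontal segment of unit length, and use $m\le2M$. We obtain
$$\Big|\bar F(p,E)+\int_0^1\bar F\big(p,e(\tau,E)\big)\,d\tau\Big|\le C\alpha M+o(1).\tag{9}$$
Horizontal segments with energies $E,E'$ are at distance $|E-E'|/(\alpha\beta)$. So, for bounded $E-E'$, Lemma 4.2 gives
$$|\bar F(p,E)-\bar F(p,E')|\le CM|E-E'|+o(1).\tag{10}$$

*Step 2: the same energy can be reached with both parities.* By (5), $\tau_3$ and $E_3$ are $C$-Lipschitz functions of $(\tau,E)$, and $\tau_4$ is $C/\alpha$-Lipschitz. So $e=E_3+\alpha g_4(\tau_4)$ is $C$-Lipschitz.

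On a horizontal unit segment, one of the at most $C$ pieces in the proof of Lemma 4.3 has length at least $c$. There $E_3$ has slope $\alpha(1-\beta)r_1r_2(r_3-1)$, which is at least $c$ in absolute value. Since $|e-E_3|\le\alpha$, the range of $e(\cdot,E)$ is an interval of length at least $c$, for every $E$.

Starting from any one-point set $J_0$, define compact intervals $J_{i+1}=e([0,1]\times J_i)$. We claim that $|J_{i+1}|\ge|J_i|+c$.

By (5), the map $(\tau_1,E_0)\mapsto(\tau_5,E_4)$ is an area-preserving bijection of the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$. It sends the band over $J_i$ into the band over $J_{i+1}$. Let $E^+=\max J_i$, and choose $\tau^+$ so that $e(\tau^+,E^+)$ is the midpoint of the range of $e(\cdot,E^+)$. By the Lipschitz bound, a square $[\tau^+,\tau^++c]\times(E^+,E^++c]$ is also sent into the band over $J_{i+1}$. Comparing areas proves the claim.

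By (6), $\frac34\le e-E\le\frac54$. So $J_i$ meets $J_{i+1}$ as soon as $|J_i|\ge\frac54$. This happens for some $i\le C$.

*Step 3: a maximum principle.* Suppose $M>0$. Choose $\psi$ and a central sequence with $|\bar F(p_T,E_T)|\ge(1-\alpha)M$ for infinitely many $T$. Fix one such $T$, sufficiently large. Choose $|\zeta|=1$ so that
$$u(E)=\mathrm{Re}\big(\zeta\bar F(p_T,E)\big)/M$$
satisfies $u(E_T)\ge1-\alpha$. Put $J_0=\{E_T\}$. On the bounded neighborhood of $E_T$ used in Step 2, the definition of $M$, (9) and (10) give
$$|u|\le1+\alpha,\qquad\Big|u(E)+\int_0^1u(e(\tau,E))\,d\tau\Big|\le C\alpha,\qquad|u(E)-u(E')|\le C|E-E'|+\alpha .$$

Suppose $\pm u(E)\ge1-\gamma$, where $\alpha\le\gamma\le1$. Then $v(\tau)=1+\alpha\pm u(e(\tau,E))$ is nonnegative and has integral at most $C\gamma$. It also satisfies $|v(\tau)-v(\tau')|\le C|\tau-\tau'|+\alpha$. Therefore $\max v\le C\sqrt\gamma$. That is, $\mp u\ge1-C\sqrt\gamma$ on the entire range of $e(\cdot,E)$.

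By induction, $(-1)^iu\ge1-C^2\alpha^{2^{-i}}$ on $J_i$. For small $\kappa$, this bound is positive for all of the at most $C$ indices used in Step 2. At a point of $J_i\cap J_{i+1}$, the function $u$ would be both positive and negative. Hence $M=0$, and so $m=0$. $\square$

**Proof of Theorem 4.1:** Let $Y_T\in[0,1]$ be any function of the numbers $\min(\lfloor\tau_n\rfloor,T/8)$, $n\ge1$. We show that for each $k\ge1$, uniformly in the choice of $Y_T$,
$$\mathbb E\big[Y_T\,e^{2\pi\mathrm ikN_T}\big]\to0.\tag{11}$$

Condition on the entry round of Lemma 3.1 and on the record up to that round. There are countably many cases. In each, $(\tau_0,\tau_1)$ is absolutely continuous, and $\omega^{T/8}$ is almost surely determined by the numbers above.

Approximate the density of $(\tau_1,E_0)$ in $L^1$ by step functions, and use Fubini's theorem and dominated convergence. It then suffices to prove (11) for the uniform distribution on one horizontal segment $W$. We may assume that $W$ has energy at least one and base between consecutive integers.

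By (6) and (7), $P_T/\sqrt T$ lies within $o(1)$ of
$$\Lambda=\Big[\sqrt{3/(2\Pi)},\ \sqrt{5/(2\Pi)}\Big].$$
By a finite partition of unity, it suffices to prove $\mathbb E[Y_TF]\to0$ for each $\lambda\in\Lambda$ and $\psi\in\Psi$.

Fix $\ell>0$. Follow the descendants of $W$, and stop each branch at its first descendant that has length at least $\ell$ and contains a point with energy in $\mathcal W_T$.

Every orbit has $\Theta(\sqrt T)$ indices with energy in $\mathcal W_T$, all among the first $O(\sqrt T)$. By Lemma 3.3, at each index the descendant is shorter than $\ell$ with probability $O(\ell)$. By Markov's inequality, the branch fails to stop with probability $O(\ell)$.

The stopped descendants are central. By Lemma 4.4, the average of $F$ on each of them is $o(1)$, uniformly. On a stopped $n$-segment,
$$E_{n-1}^2\ge\big(\tfrac38(1-\delta)^2-o(1)\big)\Pi T .$$
So (7) gives $\tau_n\ge(\frac3{20}(1-\delta)^2-o(1))T>T/8$. The integers $\lfloor\tau_1\rfloor,\dots,\lfloor\tau_n\rfloor$ are constant on this segment, and hence so is $Y_T$. Thus $\limsup|\mathbb E[Y_TF]|=O(\ell)$. Letting $\ell\to0$ proves (11).

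Now bound the indicator of an arc $I\subset\mathbb R/\mathbb Z$ above and below by trigonometric polynomials. Then (11) gives
$$\mathbb E\big[Y_T\big(\mathbf 1\{N_T\in I\}-|I|\big)\big]\to0 .$$
Divide the circle into four consecutive arcs of lengths $\Pi/(s_ns_{n+1})$, $n=0,1,2,3$. By Lemma 3.1, (5) and (6), the state in round $T$ lies in $R_n$ whenever $N_T$ lies in the $n$-th arc, outside an $o(1)$-neighborhood of its endpoints.

These four lengths are the probabilities of $\nu^*$. Since $Y_T$ can be any $[0,1]$-valued function of the record, the conditional probability of each corner converges in $L^1$ to its Nash value. The four values sum to one, and the theorem follows. $\square$

### 4.2 THE RATE AT WHICH UNCERTAINTY GROWS

Write $\Pr[\omega^T]$ for the probability of the record that actually occurs, and $\mathbf J_{f^T}$ for the Jacobian matrix of $T$ rounds of (1).

**Theorem 4.5** *Under the hypotheses of Theorem 4.1, almost surely*
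$$\log\frac1{\Pr[\omega^T]}=\Theta(\sqrt T)\qquad\text{and}\qquad\log\|\mathbf J_{f^T}(U^0,V^0)\|=\Theta(\sqrt T).$$

**Proof:** Cover almost all initial conditions by countably many events $B$ of the following kind. On $B$, the entry round and the record up to it are fixed. The law of $(\tau_0,\tau_1)$ restricted to $B$ has bounded support and bounded density.

On $B$, the record $\omega^T$ is equivalent to the list of integers $\lfloor\tau_n\rfloor$ with $n\ge1$ and $\tau_n<T$. This list has length $\Theta(\sqrt T)$. By (4), two consecutive entries leave $O(1)$ possibilities for the next. So at most $e^{a\sqrt T}$ records meet $B$, for some $a$. Hence
$$\Pr\big(B\cap\{\Pr[\omega^T]\le e^{-2a\sqrt T}\}\big)\le e^{-a\sqrt T}.$$

A segment has at most three children with a prescribed integer part. By Lemma 3.3, prescribing $j$ successive integer parts leaves a subset of length at most $3^j\cdot C9^{-j}$. Integrate over horizontal segments. Each record then meets $B$ in probability $O(e^{-2a'\sqrt T})$, for some $a'>0$. At most $e^{a'\sqrt T}$ records have probability at least $e^{-a'\sqrt T}$. Hence
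$$\Pr\big(B\cap\{\Pr[\omega^T]\ge e^{-a'\sqrt T}\}\big)=O(e^{-a'\sqrt T}).$$
The Borel–Cantelli lemma proves the first statement.

Almost every orbit avoids all breakpoints. The derivative of $\Phi_n\circ\dots\circ\Phi_1$ then has norm $e^{\Theta(n)}$. The lower bound comes from Lemma 3.2, and the upper bound holds because each $\Phi_n$ is Lipschitz. In $R_n$, the state is an affine function of $(\tau_n,\tau_{n+1})$ with a fixed invertible linear part. Round $T$ is within $O(1)$ rounds of such a visit, with $n=\Theta(\sqrt T)$. These rounds, and those before the entry round, change the norm by a bounded factor. $\square$

### 4.3 DIFFERENTIAL ENTROPY AND MATCHING PENNIES

The next two statements show that Theorem 4.1 needs some hypothesis on the system, and that DE cannot tell whether its conclusion holds.

**Proposition 4.6** *In any $2\times2$ zero-sum game with a unique, fully mixed equilibrium, let $(U^0,V^0)$ have finite DE and compact support avoiding the equilibrium. Then the DE of $(U^t,V^t)$ is eventually constant.*

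**Proof:** If $f(z)=f(z')$, then (1) gives $\langle z-z',\nabla H(z)-\nabla H(z')\rangle=0$. Since $\varphi$ is monotone, the two gradients agree, so $z=z'$. Thus $f$ is injective, and DE changes by $\mathbb E\log\det\mathbf J_f$ in each round.

The function $H$ increases to infinity along every orbit from the support, and does so uniformly by compactness. So after a finite time at most one player mixes, and $\det\mathbf J_f=1$. $\square$

**Proposition 4.7** *In Matching Pennies, let $2/\eta$ be an integer. For every $\gamma>0$, every non-equilibrium initial condition has a neighborhood whose orbits all play the same pure profile, outside a set of rounds of upper density at most $\gamma$. For distributions on a small enough neighborhood, the law of play does not converge.*

**Proof:** Here $s_n=\frac12$, and $X/s_n$ is uniform on an interval of integer length. So $g_n\equiv\frac12$, and (4) gives
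$$\tau_n=\tau_0+n(\tau_1-\tau_0)+n(n-1)/2 .$$
Choose an entry round in the interior of $R_0$. For any $\gamma'>0$, there is a neighborhood on which $\tau_0$ and $\tau_1$ vary by at most $\gamma'$. There $\tau_n$ varies by at most $(2n+1)\gamma'$, whereas $\tau_{n+1}-\tau_n=n+O(1)$.

Lemma 3.1 now gives the first claim. It also shows that each of the four pure profiles has probability one in infinitely many rounds. $\square$

## A MORE APPLICATIONS

### A.1 LARGER GAMES

**Corollary A.1** *Consider a zero-sum game of any size with a unique equilibrium. Suppose that each player uses two actions in equilibrium, and that every other action is strictly worse against the opponent's equilibrium strategy. If the $2\times2$ subgame and the step-size satisfy the hypothesis of Theorem 4.1, then its conclusion holds in the full game.*

These conditions define a nonempty open set of games of every size. The unused actions need not be dominated.

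**Proof:** We use the following special case of the theorem of Leslie & Collins (2006). In a finite two-player zero-sum game, suppose each player chooses in round $t$ an $o(1)$-best response to the average of the opponent's past strategies. Then the averages converge to the set of equilibria.

GD has this property, because $\mathbf x^t$ maximizes $\langle\mathbf p^t,\mathbf x\rangle-\frac12\|\mathbf x\|^2$, and likewise for $\mathbf y^t$. So the cumulative payoffs of the unused actions fall behind linearly. From some round $T_0$ on, they receive probability zero, and the dynamics are those of the subgame.

The full update is piecewise affine. Its Jacobian determinant is $\det(\mathbf I+\epsilon^2\mathbf A\mathbf S_2\mathbf A^{\mathsf T}\mathbf S_1)\ge1$, where $\mathbf S_1,\mathbf S_2$ are the positive semidefinite Jacobians of the projections. So it preserves absolute continuity. Condition on $T_0$ and on the record up to $T_0$, and apply Theorem 4.1. $\square$

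### A.2 SENSITIVITY WITHOUT LOPSIDEDNESS

The sensitivity statement of Theorem 4.5 holds, for an interval of larger step-sizes, whenever neither player mixes evenly in equilibrium.

**Proposition A.2** *Let $\alpha'=\min(\alpha,1-\alpha)$ and $\beta'=\min(\beta,1-\beta)$. If $2<\eta<1/\max(\alpha',\beta')$, then $\log\|\mathbf J_{f^T}\|=\Theta(\sqrt T)$ at almost every initial condition.*

**Proof:** Each player has a switch with $s_n\eta<1$. So the energy increases by $\Theta(1)$ per revolution, and there are $\Theta(\sqrt T)$ revolutions by round $T$. In each revolution, each player mixes in at least one round and in $O(1)$ rounds.

After the entry round, the one-round Jacobians other than the identity are
$$\begin{bmatrix}1&\eta\\0&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1&0\\-\eta&1\end{bmatrix}.$$
They occur in $\Theta(\sqrt T)$ alternating blocks of bounded length, which gives the upper bound.

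For the lower bound we use the classical ping-pong argument. A positive power of the first matrix sends $(u,v)$ with $|v|\ge|u|$ to $(u',v)$ with $|u'|\ge(\eta-1)|v|$. The second does the same with the coordinates exchanged. So, for a suitable initial vector, every block multiplies the maximum norm by at least $\eta-1>1$. $\square$
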